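# The Order 3/2 of a Fischer–Burmeister Levenberg–Marquardt Method Is Sharp, Even on Open Sets of Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behling, Fischer, Schönefeld, and Strasdat proved that a constrained Levenberg–Marquardt method for the Fischer–Burmeister reformulation of Karush–Kuhn–Tucker (KKT) systems has local order at least 3/2, provided that the primal solution is isolated and an error bound holds. They asked whether the order can be raised and whether the primal iterates have a one-step Q-order above 1. We answer both questions negatively. The order 3/2 is attained, from suitably chosen starting points, on a convex program with three variables. Slow convergence is also not confined to exceptional starting points. For every $q$ in a dense subset of $(1.5,1.54)$, we construct a convex program, whose size depends on $q$, with an open set of starting points from which the order is exactly $q$. These programs have quadratic data, a strongly convex objective, and a Slater point. Finally, for a strongly convex objective with Lipschitz continuous second derivative, the primal iterates can reach and leave the solution infinitely often.

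**Keywords.** Karush–Kuhn–Tucker system; nonunique multipliers; Fischer–Burmeister function; constrained Levenberg–Marquardt method; exact order of convergence

## 1. Introduction

We are concerned with the KKT system

$$
\mathcal L(x,u):=\nabla f(x)+g'(x)^\top u=0,\qquad g(x)+s=0,\qquad s\ge0,\quad u\ge0,\quad s^\top u=0 \tag{1}
$$

for minimizing $f:\mathbb R^n\to\mathbb R$ subject to $g(x)\le0$, where $g:\mathbb R^n\to\mathbb R^m$, and $f''$ and $g''$ are locally Lipschitz continuous. We write $z=(x,s,u)$, denote the solution set by $\mathcal Z$, and put $\Omega:=\mathbb R^n\times\mathbb R^m_+\times\mathbb R^m_+$. The Fischer–Burmeister function $\varphi(a,b):=a+b-\sqrt{a^2+b^2}$ from [6] turns (1) into the equation

$$
T(z):=\big(\mathcal L(x,u),\ g(x)+s,\ \varphi(s_1,u_1),\dots,\varphi(s_m,u_m)\big)=0 .
$$

Given $z\in\Omega$ and an element $G(z)$ of the generalized Jacobian of $T$ at $z$, the method of Behling, Fischer, Schönefeld, and Strasdat [1] moves to $z^+=z+\Delta z$, where $\Delta z$ solves

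$$
\|T(z)+G(z)\Delta z\|^2+\lambda(z)\big(\|\Delta x\|^2+\|\Delta s\|^2\big)+\mu(z)\|\Delta u\|^2\to\min\quad\text{s.t.}\quad z+\Delta z\in\Omega . \tag{2}
$$

Outside $\mathcal Z$, their parameters are

$$
\lambda(z)=\|T(z)\|,\qquad \mu(z)=\|T(z)\|^2. \tag{3}
$$

They assume that all solutions near some $z^*\in\mathcal Z$ have the same primal part $x^*$, and that $\operatorname{dist}[z,\mathcal Z]=O(\|T(z)\|)$ for $z\in\Omega$ near $z^*$. For starting points close to $z^*$, they prove that $d_k:=\operatorname{dist}[z^k,\mathcal Z]$ tends to zero with $d_{k+1}=O(d_k^{3/2})$ [1, Theorem 4.4]. In [1, Section 5], they leave open the best possible order and the existence of a one-step Q-order above 1 for $\{x^k\}$.

There are reasons to expect the order 2. For smooth equations with an error bound, the parameters $\lambda=\mu=\|T\|^2$ give quadratic convergence [8,11]. In the unconstrained case, every exponent in $[1,2]$ does so [4]. Quadratic convergence also holds for (1) if $\varphi$ is replaced by the minimum function [2,3]. For $\varphi$ itself, Fischer and Strasdat [7] later obtained the R-order 4/3 for more general complementarity systems under an index error bound condition. All these results are guarantees of speed. We know of no earlier example in which the method of [1], under the assumptions made there, generates a sequence of order less than 2.

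A single slow step is easy to explain. Suppose that a slack is comparable to $d_k$ and that its multiplier has size $t$, with $d_k\ll t\ll\sqrt{d_k}$. Then (2) moves this multiplier almost to zero, and the bilinear part of $\mathcal L$ can leave an error of size $d_kt$. However, the step removes the small multiplier that caused it. To affect the asymptotic order, the method must recreate this situation indefinitely, on ever smaller scales. We show that it can.

We say that $\{d_k\}$ has *exact order* $q>1$ if $q^{-k}\log(1/d_k)$ has a finite positive limit. In that case $d_{k+1}=d_k^{\,q+o(1)}$, and neither the Q-order nor the R-order exceeds $q$. Our results are as follows.

* On a convex program with three variables, some sequences generated by (2) and (3) have exact order 3/2. If $\mu=\|T\|^\theta$ with any $\theta>1$ is used instead, the same program has sequences of exact order $\max\{3/2,(5-\theta)/2\}<2$ (Theorem 4.1).
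* Our main result is Theorem 4.3. For a dense set of numbers $q\in(1.5,1.54)$, there is a convex program on which (2) and (3) have exact order $q$ from an open set of starting points accumulating at $z^*$. Thus, no order above 3/2 can be guaranteed even for almost all starting points.
* The primal iterates need not have any one-step Q-rate (Theorem 4.4).

The first two results also hold for the classical choice $\lambda=\mu=\|T\|^2$. The closest relative of the third is due to Wu, Wang, and Hu [10], who construct a trajectory of the stabilized SQP method whose primal error increases infinitely often.

Section 2 introduces a family of programs, and Section 3 computes one step for this family to leading order. The theorems are proved in Section 4. Norms are Euclidean unless indicated otherwise. We write $a\asymp b$ if $a/b$ stays between two positive constants, and $\circ$ denotes the componentwise product.

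## 2. A family of convex programs

The programs consist of $P\ge1$ *cells*, indexed by $b\in\mathbb Z/P\mathbb Z$. Cell $b$ has three variables $\xi_b,\eta_{b1},\eta_{b2}$ and four constraints. There may be an additional vector of variables $y$, so that $x=(\xi,\eta,y)$. Define the symmetric matrix $H$ by

$$
x^\top Hx=\sum_b\big(\xi_b^2+(\eta_{b1}-\xi_b)^2+(\eta_{b2}-\xi_b)^2\big)+\|y\|^2 ,
$$

and let

$$
\begin{gathered}
f(x):=\tfrac12x^\top Hx-\tfrac18\|x\|^2-\sum_b\xi_b,\\
g_{b1}(x):=\eta_{b1},\quad g_{b2}(x):=\eta_{b2},\quad g_{b3}(x):=\xi_b+\frac{\|x\|^2}{8P},\quad g_{b4}(x):=g_{b3}(x)+Q_b(x).
\end{gathered} \tag{4}
$$

Each $Q_b$ is a quadratic form in $(\eta,y)$ for which $g_{b4}$ is convex. These forms will be chosen in Section 4.

The smallest eigenvalue of $H$ is $2-\sqrt3>1/4$, so $f$ is strongly convex. A Slater point is obtained by taking $y=0$ and giving all other variables the same small negative value. With

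$$
v_b:=u_{b4},\qquad w_b:=u_{b3}+u_{b4}-1,\qquad \bar w:=\frac1{4P}\sum_bw_b,
$$

we have

$$
\mathcal L(x,u)=Hx+J(u)+\bar w\,x+\sum_bv_b\nabla Q_b(x). \tag{5}
$$

Here $J(u)$ has the entries $w_b,u_{b1},u_{b2}$ in the positions of $\xi_b,\eta_{b1},\eta_{b2}$, and zeros in the positions of $y$. Hence $x^*=0$ is the unique minimizer, and

$$
\mathcal Z=\{z\in\Omega\mid N(z)=0\},\qquad N(z):=\|x\|+\|s\|+\sum_b\big(u_{b1}+u_{b2}+|w_b|\big).
$$

This set is parametrized by $v\in[0,1]^P$. Let $z^*=(0,0,u^*)$ be the solution with $v=0$.

The Hessian of the Lagrangian at $z^*$ is the positive definite matrix $H$. The second-order sufficient condition therefore holds, and it implies the local error bound; see [5] and [1, Section 3.1]. Thus all assumptions of [1] are satisfied. Since $T$ is locally Lipschitz continuous,

$$
\|T(z)\|\asymp\operatorname{dist}[z,\mathcal Z]\asymp N(z)\qquad\text{for } z\in\Omega\setminus\mathcal Z\text{ near }z^*. \tag{6}
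$$

## 3. Preliminaries

### 3.1. Assumptions

We allow more parameter rules than (3).

**Assumption 1.** *There are $\theta>1$ and $C_1,C_2>0$ such that, for $z\in\Omega\setminus\mathcal Z$ near $z^*$,*

$$
0<\lambda(z)\le C_2\|T(z)\|,\qquad C_1\|T(z)\|^\theta\le\mu(z)\le C_2\|T(z)\|^\theta .
$$

The case $\theta=2$ includes (3), all rules with the same growth as (3), and $\lambda=\mu=\|T\|^2$.

To obtain estimates that are uniform near $z^*$, we examine one step from each point of an arbitrary sequence of the following kind. The sequence need not consist of iterates, and its index is suppressed.

**Assumption 2.** *A program (4) is fixed. A sequence of points $z\in\Omega$ and positive numbers $\delta,t$ are given such that no slack vanishes together with its multiplier, and*

$$
t\to0,\qquad\delta=o(t),\qquad N(z)\asymp\delta,\qquad\|v\|=O(t).
$$

*Moreover, for $(i,j)=(1,2)$ or $(i,j)=(2,1)$,*

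$$
u_{bi}=o(s_{bi}),\qquad s_{bj}=o(u_{bj})\qquad\text{for all } b.
$$

We always put

$$
\varepsilon:=\delta t .
$$

The two assumptions give $\lambda=O(\delta)$, $\mu\asymp\delta^\theta=o(\delta)$, and $\delta^2=o(\varepsilon)$. The map $T$ is differentiable at all points under consideration, so the choice of a generalized Jacobian plays no role in this paper.

### 3.2. Basic assertions

At a nonzero pair $(s,u)\in\mathbb R^2_+$, the partial derivatives of $\varphi$ are

$$
\alpha=1-\frac{s}{\sqrt{s^2+u^2}}\ge0,\qquad\beta=1-\frac{u}{\sqrt{s^2+u^2}}\ge0,
$$

and $\varphi(s,u)=\alpha s+\beta u$. If $s=o(u)$, then

$$
\alpha\to1,\qquad\beta=(1+o(1))\frac{s^2}{2u^2}. \tag{7}
$$

The case $u=o(s)$ is symmetric. Under Assumption 2, it follows that

$$
(\alpha_{bi},\beta_{bi})\to(0,1),\qquad(\alpha_{bj},\beta_{bj})\to(1,0),\qquad\alpha_{b3}\to1,\qquad\beta_{b3}=O(\delta^2).
$$

Split the linearized residual as $R:=T(z)+G(z)(z^+-z)=(r,p,c)$, and put $E:=\bar wI+\sum_bv_bQ_b''=O(t)$. By (5),

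$$
\begin{aligned}
r&=(H+E)x^++J(u^+)+(\Delta\bar w)\,x+\sum_b\Delta v_b\nabla Q_b(x),\\
p&=g'(0)x^++s^++O(\delta^2+\delta\|x^+\|),\\
c&=\alpha\circ s^++\beta\circ u^+ .
\end{aligned} \tag{8}
$$

The optimality conditions of (2) are

$$
\begin{gathered}
(H+E)r+g'(x)^\top p+\lambda\Delta x=0,\\
0\le s^+\perp p+\alpha\circ c+\lambda\Delta s\ge0,\\
0\le u^+\perp g'(x)r+\beta\circ c+\mu\Delta u\ge0 .
\end{gathered} \tag{9}
$$

In one proof, we temporarily add a positive upper bound on $v^+$ to (2). This changes only the conditions in (9) that belong to $u_{b4}$, and $z^*$ remains feasible. In the rest of this section, $z^+$ is the solution with or without such a bound.

The first lemma compares $z^+$ with a feasible solution of (1), as in [1,8,11]. We make the comparison through the variational inequality of (2).

**Lemma 3.1.** *Under Assumptions 1 and 2,*

(a) $N(z^+)=O(\|R\|+\delta\|v^+\|+\varepsilon)$,

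(b) $\|R\|^2+\mu\|u^+-u^*\|^2=O\big(\varepsilon\|R\|+\delta^2N(z^+)+\mu t\|u^+-u^*\|\big)$.

*Proof.* (a) In each cell, use the equations (8) for

$$
c_{b3},\ p_{b3},\ p_{b4},\ c_{bi},\ r_{\eta_{bi}},\ p_{bi},\ c_{bj},\ p_{bj},\ r_{\eta_{bj}},\ r_{\xi_b}
$$

in this order. They successively bound the absolute values of

$$
s^+_{b3},\ \xi^+_b,\ s^+_{b4},\ u^+_{bi},\ \eta^+_{bi},\ s^+_{bi},\ s^+_{bj},\ \eta^+_{bj},\ u^+_{bj},\ w^+_b
$$

by $O(\|R\|+\delta\|v^+\|+\varepsilon)+o(1)N(z^+)$. The equation for $r_y$ gives the same bound for $\|y^+\|$. Summing and absorbing the last term proves (a).

(b) Let $R^*:=T(z)+G(z)(z^*-z)$. Replacing $z^+$ by $z^*$ in (8) shows that $R^*=O(\varepsilon)$. Since $z^*$ is feasible,

$$
R^\top(R^*-R)-\lambda\big(\Delta x^\top x^++\Delta s^\top s^+\big)+\mu\,\Delta u^\top(u^*-u^+)\ge0 .
$$

Consequently,

$$
\|R\|^2+\mu\|u^+-u^*\|^2\le\|R\|\|R^*\|+\lambda N(z)N(z^+)+\mu\|u-u^*\|\|u^+-u^*\| .
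$$

Together with $\|u-u^*\|=O(t)$, this gives (b). □

The next lemma describes how a cell responds to the last term of $r$ in (8).

**Lemma 3.2.** *Let Assumptions 1 and 2 hold, and suppose that $\|R\|+N(z^+)=O(\varepsilon)$ and $\|v^+\|=O(t)$. Fix a cell and omit its index. Suppose that $\alpha_4\to\bar\alpha\in\{0,1\}$ and $\beta_4u_4^+=o(\varepsilon)$. Suppose also that the $\eta_i$- and $\eta_j$-entries of $\varepsilon^{-1}\sum_b\Delta v_b\nabla Q_b(x)$ tend to $-a$ and $a'$, where $a,a'>0$ and $a\ne a'$. Put*

$$
\bar\xi:=\begin{cases}(a'-a)/8&\text{if }a<a',\\ (a'-a)/5&\text{if }a>a',\ \bar\alpha=1,\\ 2(a'-a)/7&\text{if }a>a',\ \bar\alpha=0.\end{cases}
$$

*After division by $\varepsilon$, the following quantities have the stated limits:*

| Quantity | Limit |
|---|---|
| $\xi^+$ | $\bar\xi$ |
| $\eta_i^+,\ u_i^+,\ -r_{\eta_i}$ | $(a+\bar\xi)/3>0$ |
| $-\eta_j^+/2,\ s_j^+,\ r_{\eta_j}$ | $(a'-\bar\xi)/3>0$ |
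| $2s_3^+,\ (1+\bar\alpha)s_4^+$ | $\max\{-\bar\xi,0\}$ |
| $w^+$ | $(a-2a')/3-2\bar\xi$ |

*Eventually $s_i^+=u_j^+=0$. If $a<a'$, then eventually $s_4^+=0$ as well.*

*Proof.* Since $u_3^+\to1$, its condition in (9) is an equation. As $\mu\Delta u_3=o(\varepsilon)$, this equation gives $r_\xi=o(\varepsilon)$.

Divide the conditions for $\xi,\eta_i,\eta_j,s_1,\dots,s_4,u_i,u_j$ by $\varepsilon$, and consider an accumulation point of these scaled variables. The regularization terms disappear in the limit. By (8), what remains are the optimality conditions for minimizing

$$
\begin{aligned}
&(\eta_i-\xi+u_i-a)^2+(\eta_i+s_i)^2+u_i^2\\
&+(\eta_j-\xi+u_j+a')^2+(\eta_j+s_j)^2+s_j^2\\
&+(\xi+s_3)^2+s_3^2+(\xi+s_4)^2+\bar\alpha s_4^2
\end{aligned} \tag{10}
$$

subject to $s,u_i,u_j\ge0$. The elimination used for Lemma 3.1(a) shows that (10) is strictly convex. Hence the scaled variables converge to its unique minimizer.

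Fix $\xi\in(-a,a')$ and minimize each line of (10) separately.

* The first line has minimum $(a+\xi)^2/3$, attained at $\eta_i=u_i=(a+\xi)/3$ and $s_i=0$.
* The second has minimum $(a'-\xi)^2/3$, attained at $s_j=-\eta_j/2=(a'-\xi)/3$ and $u_j=0$.
* For $\xi\ge0$, the third has minimum $2\xi^2$, attained at $s_3=s_4=0$. For $\xi<0$, it has minimum $(1+\bar\alpha)\xi^2/2$, attained at $2s_3=(1+\bar\alpha)s_4=-\xi$.

The sum of these minima is stationary at $\bar\xi\in(-a,a')$. By convexity, this identifies the minimizer and proves the first four rows of the table. The last row follows from $r_\xi=3\xi^+-\eta_1^+-\eta_2^++w^++o(\varepsilon)$.

At the minimizer, the derivatives of (10) with respect to $s_i$ and $u_j$ are positive. If $a<a'$, so is the derivative with respect to $s_4$. Complementarity in (9) now gives the last assertions. □

It remains to determine $v^+$. Let $\nu_b$ be half the derivative of the objective of (2) at $z^+$, in the direction that increases $u_{b4}$ and decreases $u_{b3}$ at unit speed. If $\|R\|+N(z^+)=O(\varepsilon)$ and $\|v^+\|=O(t)$, then

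$$
\nu_b=\nabla Q_b(x)^\top r+\beta_{b4}\big(\alpha_{b4}s_{b4}^++\beta_{b4}v_b^+\big)+2\mu\Delta v_b+O(\delta^2\varepsilon+\mu\delta). \tag{11}
$$

Since $u_{b3}^+>0$, the inequality $\nu_b>0$ forces $v_b^+=0$, whereas $\nu_b<0$ forces $v_b^+$ to be at its upper bound. Without an upper bound, we have $0\le v_b^+\perp\nu_b\ge0$.

## 4. Exact local convergence rates

### 4.1. A program on which the order 3/2 is attained

Take one cell, no variable $y$, and

$$
Q(x):=-\tfrac18(\eta_1^2+\eta_2^2). \tag{12}
$$

Then $g_4(x)=\xi+\xi^2/8$ is convex, $n=3$, and $m=4$.

**Theorem 4.1.** *Consider the program given by (4) and (12). Let Assumption 1 hold, with $\lambda$ and $\mu$ continuous on $\Omega\setminus\mathcal Z$, and put*

$$
q:=\max\{3/2,\ (5-\theta)/2\}.
$$

*Every neighbourhood of $z^*$ contains a point $z^0\in\Omega$ whose iterates converge to $z^*$ and satisfy*

$$
d_{k+1}\asymp d_k^{\,q},\qquad\|x^k-x^*\|\asymp\|T(z^k)\|\asymp d_k .
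$$

*In particular, $\{d_k\}$ has exact order $q$. For the rule (3), this order is $3/2$.*

*Proof.* Let $\tau:=q-1\in[1/2,1)$ and $\delta(z):=\max\{\eta_1,\eta_2\}$. Let $S$ consist of all $z\in\Omega$ such that, for one of the two orderings $(i,j)$,

$$
\begin{gathered}
\eta_j=\delta>0,\qquad\zeta:=-\eta_i/\delta\in[5/4,2],\qquad u_i=s_j=0,\qquad s_i,u_j>0,\\
s_4\ge\delta/20,\qquad N(z)\le20\delta .
\end{gathered}
$$

On $S$, put $t:=v$ and $\kappa(z):=v/\delta^\tau$. For constants $0<\kappa_1<\kappa_2$ and $\delta_0>0$, to be chosen in this order, define

$$
K:=\{z\in S\mid\kappa_1\le\kappa(z)\le\kappa_2,\ \delta(z)\le\delta_0\}.
$$

For $z\in K$, let $\Gamma(z)$ be the point obtained from (2) under the additional constraint

$$
v^+\le\bar v:=\kappa_2\varepsilon^\tau .
$$

The map $\Gamma$ is continuous, since the subproblem is strongly convex and its data and bounds are continuous on $K$.

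*1) One step.* Take any sequence in $K$ with $\delta\to0$, and write $z^+=\Gamma(z)$. Passing to a subsequence, we may suppose that $(i,j)$ is fixed and $\zeta$ converges. Assumption 2 holds. We have $\delta^2+\mu\asymp\delta^{3-2\tau}$ and, by (7), $\alpha_4\to1$ and $\beta_4\asymp\delta^2/t^2$. Comparing exponents gives

$$
\bar v=o(t),\qquad\frac{\beta_4\bar v}{\varepsilon}=O\big(\delta^{(1-\tau)^2}\big),\qquad\frac{\mu t\bar v}{\varepsilon^2}=O\big(\delta^{(1-\tau)^2}\big).
$$

Lemma 3.1(a) yields $N(z^+)=O(\|R\|+\varepsilon)$. Moreover, $\|u^+-u^*\|=O(\bar v+N(z^+))$ and $\mu t=o(\varepsilon)$. Lemma 3.1(b) therefore gives $\|R\|^2=O(\varepsilon\|R\|+\varepsilon^2)$, so that $\|R\|+N(z^+)=O(\varepsilon)$.

Since $\Delta v=-(1+o(1))t$, Lemma 3.2 applies with $a=\lim\zeta/4$, $a'=1/4$, and $\bar\alpha=1$. The indices $i$ and $j$ exchange their roles. Up to terms $o(1)$,

$$
\frac{\delta^+}{\varepsilon}=\frac{4\zeta+1}{60}\in\Big[\frac1{10},\frac3{20}\Big],\qquad
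\zeta^+=\frac{2(\zeta+4)}{4\zeta+1}\in\Big[\frac43,\frac74\Big],\qquad
\frac{s_4^+}{\delta^+}=\frac{3(\zeta-1)}{2(4\zeta+1)}\ge\frac1{16}.
$$

At most eight of the variables in $N(z^+)$ are nonzero, and by the table each is eventually smaller than $2\delta^+$ in absolute value. As the sequence was arbitrary, for sufficiently small $\delta_0$ we obtain

$$
\Gamma(K)\subset S,\qquad\varepsilon/11\le\delta(\Gamma(z))\le\varepsilon/6\le\delta(z)/2\quad\text{for }z\in K. \tag{13}
$$

*2) The two ends of $K$.* By Lemma 3.2, $r_{\eta_i}$ and $r_{\eta_j}$ have the signs of $\eta_i$ and $\eta_j$, respectively, and $-\nabla Q(x)^\top r\asymp\delta^2t$. The second term of (11) is positive and comparable to $\delta^3/t$. The third is $-(2+o(1))\mu t$, and the remainder is $o((\delta^2+\mu)t)$. Hence

$$
\nu=\delta^{3-\tau}\Big(\frac A\kappa-B\kappa+o(1)\Big),
$$

where $A$ and $B$ stay in a compact subset of $(0,\infty)$. This subset is determined by the inequalities defining $S$, by (6), and by Assumption 1. It does not depend on $\kappa_1$ or $\kappa_2$.

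Choose $\kappa_1$ small, $\kappa_2$ large, and then $\delta_0$ small. If $\kappa(z)=\kappa_1$, then $\nu>0$ and $v^+=0$. If $\kappa(z)=\kappa_2$, then $\nu<0$ and $v^+=\bar v$. Together with (13), this shows

$$
\kappa(z)=\kappa_1\ \Rightarrow\ \kappa(\Gamma(z))=0,\qquad\kappa(z)=\kappa_2\ \Rightarrow\ \kappa(\Gamma(z))>\kappa_2 . \tag{14}
$$

*3) An infinite orbit.* We use a standard nested interval argument. For any sufficiently small $\delta>0$, the points

$$
x=(0,-\tfrac32\delta,\delta),\quad s=(\delta,0,0,\delta),\quad u=(0,\delta,1-v,v),\qquad\kappa_1\delta^\tau\le v\le\kappa_2\delta^\tau,
$$

form a path in $K$ from $\kappa=\kappa_1$ to $\kappa=\kappa_2$. By (13), (14), and continuity, the image under $\Gamma$ of any such path contains a subpath of the same kind. Repetition gives nested compact parameter intervals. A common point defines $z^0$ with $z^k:=\Gamma^k(z^0)\in K$ for all $k$.

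Along this orbit, $v^+\le\kappa_2(\delta^+)^\tau<\bar v$. The added constraint is therefore inactive, and the $z^k$ are the iterates of the original method. By (13), $\delta_{k+1}\asymp\delta_k^{1+\tau}$ and $z^k\to z^*$. The definition of $S$ and (6) give the asserted comparisons. Finally, $\log(1/d_{k+1})-q\log(1/d_k)$ is bounded and $d_k\to0$, which implies that the exact order is $q$. □

### 4.2. A single step on a ring of cells

The starting points in Theorem 4.1 are finely tuned. To avoid this, we let the cells take turns: the step that removes the small multiplier of one cell creates a small multiplier in the next. Its size is controlled by the variables $y$, which encode the expansion of 1 in base $q$.

For $q\in(1,2)$, define

$$
\pi_1:=1,\qquad\omega_l:=\lfloor q\pi_l\rfloor\in\{0,1\},\qquad\pi_{l+1}:=q\pi_l-\omega_l\in[0,1).
$$

The number $q$ is a *simple Parry number* if $\pi_{L+1}=0$ for some $L$. Such numbers are dense in $(1,2)$ by a theorem of Parry [9].

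Fix a simple Parry number $q\in(1.5,1.54)$ and take $L$ minimal. Then $\omega_1=\omega_L=1$. No two consecutive digits equal 1, because $\omega_l=1$ implies $q\pi_{l+1}\le q(q-1)<1$. Put $\omega_0:=0$ and $\rho_l:=(q-1)^2\pi_l$. We have

$$
\rho_{l+1}+\omega_l\rho_1=q\rho_l,\qquad0\le\rho_l<\rho_1\quad(l\ge2),\qquad q(1+\rho_1)<2. \tag{15}
$$

Define signs by $\sigma_1:=-1$ and $\sigma_{l+1}:=(-1)^{\omega_l}\sigma_l$. In particular, $\sigma_2=1$.

Choose an even number $P\ge L+2$ and let $y\in\mathbb R^P$. Cell indices and indices of $y$ are read modulo $P$. Let $(i_k,j_k)$ be $(1,2)$ for even $k$ and $(2,1)$ for odd $k$. Put $(a_2,a_2'):=(1,2)$ and $(a_b,a_b'):=(2,1)$ for $b\ne2$. Define

$$
\begin{aligned}
\ell_k(\eta)&:=\sum_b\big(a_{b-k}\,\eta_{b,i_k}-a'_{b-k}\,\eta_{b,j_k}\big),\\
Q_k(x)&:=\gamma\Big(y_k\big(\ell_k(\eta)+y_{k+1}+4P\sigma_{P-1}y_k\big)+\frac12\sum_{l=0}^{P-2}(1-\omega_l)\,y_{k+l+1}^2\Big).
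\end{aligned} \tag{16}
$$

The constant $\gamma>0$ is chosen so small that all $g_{k4}$ are convex. The resulting program has $n=m=4P$.

We say that $z\in\Omega$ is *in phase $k$* if $\delta:=y_k\in(0,1)$, $t:=\gamma v_k>0$, and the following conditions hold.

* **(P1)** All of $|\xi_b|,|\eta_{b1}|,|\eta_{b2}|,s_{b1},\dots,s_{b4},u_{b1},u_{b2},|w_b|$ are less than $2\delta$.
* **(P2)** $u_{b,i_k}<\delta s_{b,i_k}$ and $s_{b,j_k}<\delta u_{b,j_k}$ for all $b$.
* **(P3)** $v_b<\delta^{3/2}$ for $b\ne k$, $\ s_{b4}>\delta/20$ for $b\ne k+1$, and $s_{k+1,4}<\delta v_{k+1}$.
* **(P4)** $0<\sigma_ly_{k+l}<(16P-l)\delta$ for $1\le l\le P-1$.

The scales of such a point are recorded in the vector

$$
X=(X_\delta,X_t,X_1,\dots,X_{P-1}):=\Big(\log\frac1\delta,\ \log\frac1t,\ \log\frac\delta{|y_{k+1}|},\ \dots,\ \log\frac\delta{|y_{k+P-1}|}\Big).
$$

Let $M$ be the nonnegative matrix given by

$$
\begin{gathered}
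(MX)_\delta=X_\delta+X_t,\qquad(MX)_t=X_t+X_1,\\
(MX)_l=X_{l+1}+\omega_lX_1\quad(1\le l\le P-2),\qquad(MX)_{P-1}=0 .
\end{gathered}
$$

By (15), the vector $\bar X:=(1,q-1,\rho_1,\dots,\rho_{P-1})$ satisfies $M\bar X=q\bar X$. Fix $\chi>0$ with

$$
\chi<q-\tfrac32,\qquad2\chi<\rho_1-\rho_2,\qquad q(1+\rho_1)+3\chi<2. \tag{17}
$$

**Lemma 4.2.** *Let Assumption 1 hold with $\theta=2$. There are $\delta_0,C>0$ with the following property. If $z$ is in phase $k$, $\delta\le\delta_0$, and*

$$
\|X/X_\delta-\bar X\|_\infty<\chi, \tag{18}
$$

*then the next iterate $z^+$ is in phase $k+1$, and its vector of scales satisfies $\|X^+-MX\|\le C$.*

*Proof.* It suffices to consider an arbitrary sequence of such points with fixed $k$ and $\delta\to0$. Conditions (17) and (18) imply

$$
\delta=o(t),\quad t^2=o(\delta),\quad y_{k+1}=o(\delta),\quad y_{k+1}=o(y_{k+2}),\quad\delta^3=o(|y_{k+1}|\varepsilon). \tag{19}
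$$

In particular, Assumption 2 holds with $(i,j)=(i_k,j_k)$. Within this proof, $\alpha_b$ and $\beta_b$ stand for $\alpha_{b4}$ and $\beta_{b4}$.

*1) Rough bounds.* Put $Y:=\|R\|+\delta\|u^+-u^*\|$. Since $\mu\asymp\delta^2$, Lemma 3.1 gives $N(z^+)=O(Y+\varepsilon)$ and $Y^2=O(\varepsilon Y+\varepsilon^2)$. Thus

$$
\|R\|+N(z^+)=O(\varepsilon),\qquad\|v^+\|=O(t).
$$

The $y$-part of the first equation in (9) now yields

$$
r_y=O(t\varepsilon+\delta\varepsilon+\delta^2)=O(\delta^2). \tag{20}
$$

Therefore (11) becomes

$$
\nu_b=\gamma y_b\ell_b(r_\eta)+\alpha_b\beta_bs^+_{b4}+(\beta_b^2+2\mu)v_b^+-2\mu v_b+O(\delta^3). \tag{21}
$$

Either $v_b^+=0$ or $\nu_b=0$, and the second term of (21) is nonnegative. It follows that

$$
(\beta_b^2+2\mu)v_b^+=O(|y_b|\varepsilon+\delta^2v_b+\delta^3).
$$

We combine this estimate with (P3), (7), and (19).

* For $b=k$, we have $\alpha_b\to1$ and $\beta_b\asymp\delta^2/t^2$. Hence $v_b^+=O(t^5/\delta^2)=o(t)$ and $\beta_bv_b^+=O(t^3)=o(\varepsilon)$.
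* For $b=k+1$, we have $\alpha_b\to1$ and $\beta_b=O(\delta^2)$. Hence $v_b^+=O(t|y_{k+1}|/\delta+\delta)=o(t)$ and $\beta_bv_b^+=o(\varepsilon)$.
* For all other $b$, we have $\alpha_b\to0$ and $\beta_b\to1$. Hence $v_b^+=O(\delta\varepsilon)=o(\varepsilon^{3/2})$.

*2) The cells.* These bounds show that

$$
\sum_b\Delta v_b\nabla Q_b(x)=-v_k\nabla Q_k(x)+o(\varepsilon).
$$

By (16), Lemma 3.2 applies to cell $b$ with $(a,a')=(a_{b-k},a'_{b-k})$. The value $\bar\xi$ is $-1/5$ for $b\in\{k,k+1\}$, it is $1/8$ for $b=k+2$, and it is $-2/7$ otherwise.

At $z^+$, all quantities listed in (P1) are therefore at most $(5/4+o(1))\varepsilon$. Moreover, eventually

$$
\begin{gathered}
s^+_{bi}=u^+_{bj}=0,\qquad u^+_{bi}>0,\qquad s^+_{bj}>0\qquad\text{for all }b,\\
s^+_{k+2,4}=0,\qquad s^+_{b4}\ge\varepsilon/11\quad\text{for }b\ne k+2 .
\end{gathered} \tag{22}
$$

The lemma also gives $-r_{\eta_{bi}}\asymp r_{\eta_{bj}}\asymp\varepsilon$ in every cell. Hence

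$$
\ell_{k+1}(r_\eta)\asymp\varepsilon,\qquad-\ell_{k+2}(r_\eta)\asymp\varepsilon. \tag{23}
$$

*3) The multipliers.* For $b=k$, the second term of (21) is comparable to $\delta^2\varepsilon/t^2$. All terms that can be negative are $O(\delta\varepsilon)$. Since $t^2=o(\delta)$, eventually $\nu_k>0$ and

$$
v_k^+=0. \tag{24}
$$

For $b\in\{k+1,k+2\}$, the first term of (21) is negative, by (23) and $y_{k+1}<0<y_{k+2}$. By (19), it dominates every term of size $O(\delta^3)$. The second term is $O(\delta^2\varepsilon)$ for $b=k+1$ and zero for $b=k+2$. In both cases $\mu v_b=O(\delta^3)$. Thus $\nu_b\ge0$ forces $v_b^+>0$, and then $\nu_b=0$. We obtain

$$
t^+:=\gamma v^+_{k+1}\asymp\frac{|y_{k+1}|\varepsilon}{\delta^2}=t\,\frac{|y_{k+1}|}\delta=o(t),\qquad v^+_{k+2}>0. \tag{25}
$$

*4) The variables $y$.* Insert (20), (24), (P3), and the bounds from part 1) into the $y$-part of (8). This gives

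$$
y^+=\frac t\gamma\nabla_yQ_k(x)-\frac{t^+}\gamma\nabla_yQ_{k+1}(x)+O(\delta^2). \tag{26}
$$

Its entries with indices $k+1$ and $k$ are

$$
\delta^+:=y^+_{k+1}=(1+o(1))\varepsilon,\qquad y_k^+=t\big(\ell_k(\eta)+8P\sigma_{P-1}\delta\big)+o(\varepsilon). \tag{27}
$$

As $|\ell_k(\eta)|\le6P\delta$ by (P1), eventually

$$
P\delta^+<\sigma_{P-1}y_k^+<15P\delta^+. \tag{28}
$$

For $1\le l\le P-2$, equation (26) reads

$$
y^+_{k+l+1}=\big((1-\omega_l)t-(1-\omega_{l-1})t^+\big)y_{k+l+1}+O(\delta^2),
$$

with the additional term $-t^+y_{k+1}=o(t^+y_{k+2})$ if $l=1$. The coefficient in parentheses is $(1+o(1))t$ if $\omega_l=0$. It is $-t^+$ if $\omega_l=1$, because then $\omega_{l-1}=0$.

By (25), (18), and (15), the absolute value of the leading term is at least a positive constant times

$$
\delta^{\,q+\rho_{l+1}+\omega_l\rho_1+3\chi}=\delta^{\,q(1+\rho_l)+3\chi}.
$$

By (17), the error $O(\delta^2)$ is negligible in comparison. Therefore

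$$
\frac{y^+_{k+1+l}}{\delta^+}=(1+o(1))\Big(-\frac{t^+}t\Big)^{\omega_l}\,\frac{y_{k+l+1}}\delta,\qquad1\le l\le P-2. \tag{29}
$$

*5) The new phase.* Since $\delta^+/\varepsilon\to1$, part 2) gives (P1) and (P2) for phase $k+1$. Condition (P3) follows from part 1), (22), (24), and (25). For $l=P-1$, condition (P4) follows from (28). For $l\le P-2$, formula (29) gives the required sign and the bound $(1+o(1))(16P-l-1)<16P-l$.

Taking logarithms in (25), (27), (28), and (29) finally yields $X^+=MX+O(1)$. □

### 4.3. Convergence from an open set

**Theorem 4.3.** *Let $q\in(1.5,1.54)$ be a simple Parry number, and consider the program given by (4) and (16). Let Assumption 1 hold with $\theta=2$. There is an open subset $W$ of $\mathbb R^{n+2m}$, contained in $\Omega$ and having $z^*$ in its closure, such that for every $z^0\in W$:*

(a) *the iterates converge to $z^*$, and $T$ is differentiable at each of them;*

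(b) $\|x^k-x^*\|\asymp\|T(z^k)\|\asymp d_k$;

(c) *$\{d_k\}$ has exact order $q$.*

*Proof.* The matrix $M$ is block triangular. Its diagonal block for $X_1,\dots,X_L$ is irreducible because $\omega_L=1$, and it has a positive diagonal entry because $\omega_1=1$. This block is thus primitive. It has the positive eigenvector $(\rho_1,\dots,\rho_L)$ with eigenvalue $q$. The other diagonal blocks have only the eigenvalues 1 and 0. By the Perron–Frobenius theorem, $q$ is a simple and strictly dominant eigenvalue of $M$. Hence $q^{-k}M^k$ converges and, in particular, is bounded.

For a large number $D_0$, let $W$ be the set of interior points of $\Omega$ that are in phase 0 and satisfy

$$
X_\delta>D_0,\qquad\|X-X_\delta\bar X\|<1.
$$

All defining inequalities are strict, so $W$ is open. For every sufficiently small $\delta>0$, it contains the point with

$$
\begin{gathered}
\xi=0,\qquad\eta=0,\qquad y_0=\delta,\qquad y_l=\sigma_l\delta^{1+\rho_l}\quad(1\le l\le P-1),\\
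v_0=\delta^{q-1}/\gamma,\qquad v_b=\delta^2\quad(b\ne0),\qquad u_{b3}=1-v_b,\\
s_{b1}=u_{b2}=s_{b3}=\delta,\qquad u_{b1}=s_{b2}=\delta^3,\qquad s_{1,4}=\delta^4,\qquad s_{b4}=\delta\quad(b\ne1).
\end{gathered}
$$

These points tend to $z^*$ as $\delta\to0$.

Let $z^0\in W$, let $X^0$ be its vector of scales, and put $D:=X^0_\delta$. Suppose that Lemma 4.2 applies to $z^0,\dots,z^{k-1}$. Then $z^k$ is in phase $k$, and its vector of scales is

$$
X^k=q^kD\bar X+\sum_{l=0}^kM^{k-l}e^l,\qquad\|e^l\|\le\max\{1,C\}, \tag{30}
$$

where $e^0:=X^0-D\bar X$ and $e^l:=X^l-MX^{l-1}$ for $l\ge1$. Consequently,

$$
\|q^{-k}X^k-D\bar X\|\le C' \tag{31}
$$

with a constant $C'$ independent of $k$, $z^0$, and $D_0$. If $D_0$ is large enough, (31) implies that $z^k$ satisfies (18) and $\delta\le\delta_0$. By induction, Lemma 4.2 applies to all iterates.

By (31), both $\delta$ and $t$ tend to zero along the iterates. Assertions (a) and (b) now follow from (P1)–(P4) and (6).

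Divide (30) by $q^k$. The summand with index $l$ converges as $k\to\infty$ and is $O(q^{-l})$ uniformly in $k$. Thus $q^{-k}X^k$ converges. By (31), the limit of its first entry is at least $D-C'>0$. Since $\log(1/d_k)=X^k_\delta+O(1)$, assertion (c) follows. □

As an example, the root $q\approx1.5016$ of $q^8=q^7+q^5+1$ is a simple Parry number with digits $1,0,1,0,0,0,0,1$. Taking $P=10$ gives a program with 40 variables and 40 constraints on which this order occurs from an open set.

Simple Parry numbers accumulate at $3/2$ from above. So, for every $q'>3/2$, there is a program satisfying the assumptions of [1] on which the order $q'$ fails for a set of starting points of positive Lebesgue measure in every neighbourhood of $z^*$.

### 4.4. The primal iterates

In the preceding examples, the primal error is comparable to $d_k$. The second question of [1] therefore needs a separate example. As in [10], the construction repeats a pattern of two steps.

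**Theorem 4.4.** *There is a strongly convex function $f:\mathbb R\to\mathbb R$ with Lipschitz continuous $f''$ such that the following holds for $g(x)=x-1$ and the rule (3). The KKT system has the unique solution $z^*=(0,1,0)$, and the assumptions of [1] are satisfied. Every neighbourhood of $z^*$ contains a starting point whose iterates converge to $z^*$, with $x^k=x^*$ for all even $k$ and $x^k\ne x^*$ for all odd $k$.*

*Proof.* We construct $f'(x)=x+\psi(x)$ with $\psi(0)=\psi'(0)=0$. Write $e:=s-1$. At a point with $u=0$, $s>0$, and $\psi'(x)=0$, the objective of (2) is

$$
(x^++\psi(x)+u^+)^2+(x^++e^+)^2+(1+\mu)(u^+)^2+\lambda\big((x^+-x)^2+(e^+-e)^2\big),
$$

where $\lambda^2=(x+\psi(x))^2+(x+e)^2$.

Start at $(x,e,u)=(0,-\rho,0)$ with $0<\rho\le1/4$. Then $\lambda=\rho$, and the optimality conditions give the next point

$$
\big(\hat x,\,-(2+\rho)\hat x,\,0\big),\qquad\hat x:=\frac{\rho^2}{1+3\rho+\rho^2}\in\Big(0,\frac1{16}\Big].
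$$

Suppose that $\psi'(\hat x)=0$ and that $A:=\psi(\hat x)>0$ solves

$$
A=\lambda\hat x\Big(1+\frac{2+\rho}{1+\lambda}\Big),\qquad\text{where }\lambda=\sqrt{(\hat x+A)^2+(1+\rho)^2\hat x^2}. \tag{32}
$$

The optimality conditions then show that the following point is $(0,-\rho^+,0)$, with

$$
\rho^+:=\frac{\lambda(2+\rho)\hat x}{1+\lambda}.
$$

In both steps, $u^+=0$ is optimal because $x^++\psi(x)>0$, and the constraint $s^+\ge0$ is inactive.

For $0\le A\le12\hat x^2$, we have $\lambda\le3\hat x$, and the right-hand side of the equation for $A$ lies in $(0,12\hat x^2]$. By the intermediate value theorem, (32) has a solution in that interval. For this solution, $0<\rho^+\le9\hat x^2$.

Repeating the construction from a small $\rho_0>0$ gives sequences $\rho_l\to0$, $\hat x_l$, and $A_l$ with $\hat x_{l+1}\le81\hat x_l^4<\hat x_l/4$ and $0<A_l\le12\hat x_l^2$. Take a smooth function $B$ that is supported in $(1/2,2)$ and equals 1 near 1, and set

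$$
\psi(x):=\sum_{l\ge0}A_l\,B(x/\hat x_l).
$$

The summands have disjoint supports, so $\psi(\hat x_l)=A_l$ and $\psi'(\hat x_l)=0$. Furthermore, $\psi(x)=O(x^2)$, $\psi'(x)=O(|x|)$, and $\psi''$ is bounded on $\mathbb R\setminus\{0\}$. Thus $\psi'$ is Lipschitz continuous.

For small $\rho_0$, we have $|\psi'|\le1/2$. Then $f$ is strongly convex, which gives uniqueness and, as in Section 2, the error bound. Each point $z^0=(0,1-\rho_l,0)$ generates a sequence with the stated properties. □

In this example, no estimate $|x^{k+1}-x^*|\le C|x^k-x^*|^a$ with $C,a>0$ can hold for all large $k$.

## 5. Final remarks

Together with [1, Theorem 4.4], Theorem 4.1 shows that the worst-case order of the method (2), (3) under the assumptions of [1] is exactly 3/2. By Theorem 4.3, this guarantee does not improve if one requires quadratic data, strong convexity, and a Slater point, and also discards a null set of starting points. By Theorem 4.4, the R-order established in [1] for the primal iterates cannot be replaced by a one-step Q-order.

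The open sets in Theorem 4.3 are narrow, and we make no claim about the proportion of slow starting points in a ball around $z^*$. For $\theta\ne2$, Theorem 4.1 limits the order that can be guaranteed, but we have not proved a matching guarantee. Our examples do not cover exponents $\theta\le1$ or other subproblems built on $\varphi$. We also leave open whether the value 3/2 itself can occur on an open set of starting points for a program with quadratic data.
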